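# A Smoothing Threshold for the Strong Convergence of Classical Projection Methods under Pointwise Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extragradient, gradient projection and proximal point methods, with constant stepsize and without anchoring, for monotone variational inequalities in $L^2(\Omega)$. Here $\Omega$ is bounded and the feasible set is given by measurable, possibly infinite, pointwise bounds. If a solution exists and the operator is strongly monotone and Lipschitz continuous from $H^{-s}$ to $H^s$ with $0<s<3/2$, then all three methods converge strongly. This covers the projected Landweber method for tomography with a nonnegativity constraint.

The number $3/2$ cannot be increased. For every linear operator that smooths by an order $s>3/2$, we construct a least-squares problem with a one-sided bound on which the methods converge strongly only from a nowhere dense set of starting points. This includes unregularized optimal control of the Poisson equation. The bound in these examples lies in $L^r$ for all $r<2$, but not in $L^2$. The case $s=3/2$ is left open.

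## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be open and bounded, and let $H=L^2(\Omega)$. Our subject is the variational inequality $\mathrm{VI}(A,C)$: find $x\in C$ with

$$\langle Ax,y-x\rangle\ge0\quad\forall y\in C, \tag{1}$$

where $A:C\to H$ is monotone and

$$C=\{u\in H:\ \varphi\le u\le\psi\ \text{a.e.}\} \tag{2}$$

with measurable $\varphi,\psi:\Omega\to[-\infty,\infty]$. We write SOL for the solution set.

Korpelevich's extragradient method [13], the gradient projection method and the proximal point method [18] converge weakly under standard assumptions [2, 14]. To obtain strong convergence, one usually changes the method. Kanzow and Shehu [12], for example, add a vanishing pull towards the starting point, an *anchor*, to a double projection method. They test it on the control problem

$$\min\ \tfrac12\|Su-y_d\|^2+\tfrac\alpha2\|u-u_d\|^2\quad\text{s.t.}\quad u\le\psi, \tag{3}$$

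where $S=(-\Delta)^{-1}$ with Dirichlet conditions. For $\alpha>0$ this problem is strongly monotone, so the classical methods already converge strongly. We ask whether an anchor is really needed on problems of this type when $\alpha=0$.

The known counterexamples do not answer this question. Those of Güler [10] and Hundal [11], and recent ones such as [5], use functions or cones built for the purpose. For the nonnegative cone there are positive results for certain problems with finitely many linear equations [1, 4].

For ill-posed equations, gradient projection is Eicke's projected Landweber method [9]. Its strong convergence under a nonnegativity constraint has been obtained only under restrictive additional conditions or after modifying the iteration; see the survey [8] and also [19]. For control problems, Pörner and Wachsmuth [17] report that they could not prove strong convergence of the proximal point method, and they use a Bregman iteration instead.

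We show that the answer depends on how much the operator smooths. The order of smoothing $s$ is defined in Definition 2.1.

- If $0<s<3/2$ and a solution exists, then all three methods converge strongly, for all bounds and all starting points (Theorem 4.2). The operator may be nonlinear and need not be a gradient. No source condition or assumption on the active set is used.
- If a linear operator has order $s>3/2$, then there are a target $y_d$ and an upper bound $\psi$ for which the associated least-squares problem has a unique solution, but strong convergence fails outside a nowhere dense set of starting points (Theorem 5.4).

The first result applies to the Radon transform in dimensions two and three. The second applies to (3) with $\alpha=0$, and there the method of [12] also fails once its anchor is removed. Our bound $\psi$ belongs to every $L^r$ with $r<2$ but not to $L^2$, whereas [12] assumes $\psi\in L^2$. For (3) with $\alpha=0$ and $\psi\in L^2$, we prove strong convergence when the target is attainable (Proposition 6.3).

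Section 2 provides the tools from Sobolev spaces, and Section 3 states the methods. Section 4 proves the positive result and Section 5 the negative one. Examples follow in Section 6, and Section 7 lists what remains open.

## 2 Preliminaries

We write $\|\cdot\|$ for the $L^2$-norm and $\|\cdot\|_s$ for the usual Fourier norm of $H^s(\mathbb R^d)$. Elements of $H$ are extended by zero where necessary. The letter $c$ denotes positive constants that may change from line to line, and $t_\pm:=\max\{\pm t,0\}$.

Fix $s>0$ and a possibly empty measurable set $Z\subseteq\mathbb R^d\setminus\Omega$, which serves to encode boundary conditions. Put

$$V:=\{v\in H^s(\mathbb R^d):v=0\text{ a.e. on }Z\},\qquad \|u\|_*:=\sup\Big\{\int_\Omega uv:\ v\in V,\ \|v\|_s\le1\Big\}.$$

Then $\|u\|_*\le\|u\|_{-s}\le\|u\|$, and the first inequality is an equality if $Z=\emptyset$.

**Definition 2.1.** (a) A mapping $A:C\to H$ is *smoothing of order $s$* if there is $\kappa>0$ such that, for all $x,y\in C$,

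$$\|x-y\|_*^2\le\kappa\langle Ax-Ay,x-y\rangle,$$

and $Ax-Ay$ is the restriction to $\Omega$ of some $g\in V$ with $\|g\|_s\le\kappa\|x-y\|_*$.

(b) A linear operator $T$ from $H$ to a Hilbert space $Y$ *has order $s$* if $u\mapsto\|Tu\|$ is equivalent to $\|\cdot\|_*$.

A mapping as in (a) is monotone, Lipschitz continuous and cocoercive. If $T$ has order $s$ and $y_d\in Y$, then

$$Au:=T^*(Tu-y_d) \tag{4}$$

is smoothing of order $s$. Indeed, let $\iota:V\to H$ be the restriction map. Then $\|u\|_*=\|\iota^*u\|_s$, so $T=B\iota^*$ for a bounded operator $B$, and $T^*T=\iota B^*B\iota^*$.

The projection onto (2) acts pointwise: $P_Cu=\max\{\varphi,\min\{u,\psi\}\}$. A point $x^*$ solves (1) if and only if $x^*=P_C(x^*-\gamma Ax^*)$, for any fixed $\gamma>0$.

Bourdaud and Meyer [3] and Oswald [16] showed that $v\mapsto|v|$ is bounded on $H^s$ for $0<s<3/2$. We need a version for convex functions of many variables, with a constant independent of their number.

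**Lemma 2.2.** *Let $0<s<3/2$. Let $F:\mathbb R^m\to\mathbb R$ be convex with $F(0)=0$ and $|F(a)-F(b)|\le\sum_i|a_i-b_i|$. If $g_1,\dots,g_m\in V$, then $f:=F(g_1,\dots,g_m)\in V$ and*

$$\|f\|_s\le c\sum_i\|g_i\|_s,$$

*where $c$ depends only on $s$ and $d$.*

*Proof.* Let $D_hv:=v(\cdot+h)-2v+v(\cdot-h)$. By Plancherel's theorem, $\|v\|_s$ is equivalent to

$$\|v\|+\Big(\int\|D_hv\|^2|h|^{-d-2s}\,dh\Big)^{1/2}.$$

Clearly $\|f\|\le\sum_i\|g_i\|$ and $f=0$ on $Z$.

Put $R_h:=\sum_i|D_hg_i|$. Midpoint convexity and the Lipschitz bound give $\mu_h:=D_hf+R_h\ge0$. For $N\in\mathbb N$ we have

$$D_{Nh}f=\sum_{|j|<N}(N-|j|)\,(D_hf)(\cdot+jh).$$

The weights add up to $N^2$, and their squares add up to at least $N^3/4$. Translates of $\mu_h$ have nonnegative inner products, so

$$\tfrac12N^{3/2}\|\mu_h\|\le\Big\|\sum_{|j|<N}(N-|j|)\mu_h(\cdot+jh)\Big\|\le\|D_{Nh}f\|+N^2\|R_h\|.$$

Hence $\|D_hf\|\le2N^{-3/2}\|D_{Nh}f\|+3N^{1/2}\|R_h\|$.

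For $\varepsilon>0$, the number $I_\varepsilon:=(\int_{|h|>\varepsilon}\|D_hf\|^2|h|^{-d-2s}dh)^{1/2}$ is finite. Minkowski's inequality and a change of variables yield

$$I_\varepsilon\le2N^{s-3/2}I_\varepsilon+cN^{1/2}\sum_i\|g_i\|_s .$$

Choose $N$ with $2N^{s-3/2}\le1/2$ and let $\varepsilon\to0$. □

Given $g_1,g_2,\ldots\in V$ and $K>0$, we define

$$v_n:=\sum_{k<n}g_k,\quad W_n:=\max_{k\le n}|v_k|,\quad \chi_n:=\min\Big\{1,\frac{(W_n-K)_+}{K}\Big\},\quad \Gamma_n:=\sum_{k<n}\|g_k\|_s . \tag{5}$$

Let $\tau_K(t):=\max\{-K,\min\{t,K\}\}$.

**Corollary 2.3.** *If $0<s<3/2$, then $\tau_K(v_n)$ and $\chi_nv_n$ belong to $V$ and have norm at most $c\,\Gamma_n$, with $c$ independent of $n$ and $K$.*

*Proof.* Lemma 2.2 gives $\|W_n\|_s\le c\Gamma_n$. With $m=1$, it gives the same bound for

$$\tau_K(v_n)=v_n-(v_n-K)_++(-v_n-K)_+,$$

for $b:=\tau_{2K}(v_n)$, and for $a:=K\chi_n=(W_n-K)_+-(W_n-2K)_+$.

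Since $v_n=b$ wherever $\chi_n<1$, we have $\chi_nv_n=v_n-b+ab/K$. Let $F(t):=t^2/(4K)$ for $|t|\le3K$, extended by its tangents. Then $F$ is convex with Lipschitz constant $3/2$, and $ab/K=F(a+b)-F(a-b)$. One more application of Lemma 2.2 completes the proof. □

## 3 Projection-type Methods

The following conditions are in force from now on.

**Assumption 3.1.** The set $C$ is nonempty and of the form (2), the mapping $A:C\to H$ is monotone and Lipschitz continuous, and $\mathrm{SOL}\ne\emptyset$.

**Algorithm 3.2.** Choose $x_1\in C$ and $\gamma>0$, and iterate

$$x_{n+1}=P_C(x_n-\gamma Ay_n)$$

with one of the following rules.

- **(EG)** *Extragradient:* $y_n=P_C(x_n-\gamma Ax_n)$, where $A$ is $L$-Lipschitz and $\gamma L<1$.
- **(GP)** *Gradient projection:* $y_n=x_n$, where $\|Ax-Ay\|^2\le L\langle Ax-Ay,x-y\rangle$ on $C$ and $\gamma L<2$.
- **(PP)** *Proximal point:* $y_n=x_{n+1}$.

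In each case $\{x_n\}$ converges weakly to a solution [2, 14, 18]. We put

$$\delta_n:=x_n-x_{n+1},\qquad\nu_n:=\delta_n-\gamma Ay_n,\qquad\nu_0:=0.$$

The characterization of the projection says that

$$\langle\nu_n,x_{n+1}-z\rangle\ge0\quad\forall z\in C. \tag{6}$$

The next lemma is the usual energy estimate, with the terms (6) retained.

**Lemma 3.3.** *Let $x^*\in\mathrm{SOL}$ and $e_n:=x_n-x^*$. Then $\|e_n\|$ is nonincreasing, and*

$$\sum_n\langle\nu_n,e_{n+1}\rangle\le\tfrac12\|e_1\|^2,\qquad \sum_n\big(\langle Ay_n,y_n-x^*\rangle+\|x_n-y_n\|^2\big)\le c\big(\|e_1\|+\|e_1\|^2\big),$$

*where all summands are nonnegative and $c$ does not depend on $x_1$.*

*Proof.* Expanding the square gives

$$\|e_n\|^2-\|e_{n+1}\|^2=2\langle\nu_n,e_{n+1}\rangle+R_n,\qquad R_n:=\|\delta_n\|^2+2\gamma\langle Ay_n,e_{n+1}\rangle. \tag{7}$$

For (PP), the assertions follow by summation.

For (EG), the projection inequality for $y_n$ gives

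$$\gamma\langle Ay_n,x_{n+1}-y_n\rangle\ge\langle x_n-y_n,x_{n+1}-y_n\rangle-\gamma L\|x_n-y_n\|\,\|x_{n+1}-y_n\|.$$

Hence $R_n\ge2\gamma\langle Ay_n,y_n-x^*\rangle+(1-\gamma^2L^2)\|x_n-y_n\|^2$.

For (GP), let $p:=Ax^*$. Then

$$R_n\ge2\gamma\langle p,e_{n+1}\rangle+2\gamma\langle Ax_n-p,e_n\rangle-\gamma^2\|Ax_n-p\|^2\ge2\gamma\langle p,e_{n+1}\rangle+\gamma(2-\gamma L)\langle Ax_n-p,e_n\rangle.$$

Now sum (7), using $\langle p,e_1\rangle\le\|p\|\|e_1\|$ in the case (GP). □

We also need that the residuals $r_n:=\gamma Ax_n+\nu_{n-1}$ decrease. For (EG) this is due to Cai, Oikonomou and Zheng [6]. We give a proof because we use the size of the decrease.

**Lemma 3.4.** *Let $M_n:=\gamma\langle Ax_n-Ax_{n+1},\delta_n\rangle$. Then*

$$M_n\le c\big(\|r_n\|^2-\|r_{n+1}\|^2\big)\qquad\text{and}\qquad\|r_{n+1}\|\le c\|\delta_n\|.$$

*Proof.* In all cases, $r_{n+1}=\delta_n+\gamma(Ax_{n+1}-Ay_n)$. For (EG), we have $\|x_{n+1}-y_n\|\le\gamma L\|x_n-y_n\|$, and so $\|x_{n+1}-y_n\|\le c\|\delta_n\|$. This proves the second estimate.

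For the first, note that (6) gives $\langle\nu_{n-1}-\nu_n,\delta_n\rangle\ge0$. For (PP), this means $\langle r_n-r_{n+1},r_{n+1}\rangle\ge M_n$, which suffices. For (GP), it gives $\|\delta_n\|\le\|r_n\|$, while $\|r_{n+1}\|^2\le\|\delta_n\|^2-(2-\gamma L)M_n$.

For (EG), put $a:=x_n-y_n$ and add the three projection inequalities

$$\langle\nu_{n-1},a\rangle\ge0,\qquad\langle a-\gamma Ax_n,\delta_n-a\rangle\ge0,\qquad-\langle\nu_n,\delta_n\rangle\ge0.$$

The result is $M_n\le\langle r_n,a\rangle+\langle a,\delta_n-a\rangle-\langle r_{n+1},\delta_n\rangle$, that is,

$$2M_n\le\|r_n\|^2-\|r_{n+1}\|^2-\|r_n-a\|^2-\|\delta_n-a\|^2+\|r_{n+1}-\delta_n\|^2 .$$

Finally, $\|r_{n+1}-\delta_n\|\le\gamma L\|x_{n+1}-y_n\|\le\|\delta_n-a\|$. □

## 4 Convergence Analysis

In this section $A$ is smoothing of order $s$. Let $x^*$ be the weak limit of $\{x_n\}$, and put $e_n:=x_n-x^*$ and $p:=Ax^*$. Choose $g_n\in V$ with

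$$g_n=-\gamma(Ay_n-p)\ \text{ on }\Omega,\qquad\|g_n\|_s\le\gamma\kappa\|y_n-x^*\|_* .$$

We use the notation (5) for this sequence. Definition 2.1 and Lemma 3.3 give

$$\sum_n\|y_n-x^*\|_*^2<\infty,\qquad\sum_n\|g_n\|_s^2<\infty. \tag{8}$$

We first show that the iterates settle in the weak norm faster than $\Gamma_n$ grows. The weighted summation in the proof is a discrete form of the smoothing estimate for evolution equations in [7].

**Proposition 4.1.** *We have $\sum_n\Gamma_n\|\delta_n\|_*<\infty$ and $\Gamma_n\|e_n\|_*\to0$.*

*Proof.* The numbers $\pi_n:=\langle p,e_n\rangle\ge0$ are summable. For (GP) and (PP), this is contained in Lemma 3.3. For (EG), we have $\langle g_n,y_n-x^*\rangle\le0$, and so

$$2\gamma\pi_{n+1}\le R_n+2\langle g_n,e_{n+1}\rangle\le R_n+2\|g_n\|\,\|x_n-y_n\|.$$

The right-hand side is summable by (7), (8) and Lemma 3.3.

By (6),

$$\|\delta_n\|^2\le\gamma\langle Ay_n,\delta_n\rangle\le\gamma(\pi_n-\pi_{n+1})+\|g_n\|_s\|\delta_n\|_* .$$

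Let $X_N:=\sum_{n\le N}n^2\|\delta_n\|_*^2$. Since $\|\delta_n\|_*^2\le cM_n$, Lemma 3.4 and summation by parts give

$$X_N\le c\sum_{n\le N}n\|r_n\|^2\le c+c\sum_{n\le N}n\|\delta_n\|^2\le c+c\sum_n\pi_n+c\Big(\sum_n\|g_n\|_s^2\Big)^{1/2}X_N^{1/2}.$$

Thus $\{X_N\}$ is bounded. Hardy's inequality and (8) give $\sum_n(\Gamma_n/n)^2<\infty$. The first assertion now follows from the Cauchy–Schwarz inequality.

Moreover, $\|e_n\|_*\to0$ by (8) and Lemma 3.3. Therefore $\Gamma_n\|e_n\|_*\le\sum_{k\ge n}\Gamma_k\|\delta_k\|_*\to0$. □

A weakly convergent sequence in $L^2(\Omega)$ can fail to converge strongly by concentration or by oscillation. We now exclude both.

**Theorem 4.2.** *Let Assumption 3.1 hold, and let $A$ be smoothing of order $s$ with $0<s<3/2$. Then every sequence generated by Algorithm 3.2 converges strongly to a solution of* $\mathrm{VI}(A,C)$.

*Proof.* The proof has four steps.

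*Step 1: A pointwise inequality.* We have

$$e_{n+1}=P_C(x^*-\gamma p+e_n+g_n)-P_C(x^*-\gamma p).$$

The scalar projection is nondecreasing and nonexpansive, so almost everywhere $e_{n+1}$ lies between $0$ and $e_n+g_n$. This has two consequences.

First, $e_{n+1}^2\le e_{n+1}(e_n+g_n)$, and hence

$$e_{n+1}^2-e_n^2\le2e_{n+1}g_n. \tag{9}$$

Second, $e_{n+1}-v_{n+1}$ lies between $-v_{n+1}$ and $e_n-v_n$. By induction,

$$|e_n-v_n|\le\max\{W_n,|e_1|\}. \tag{10}$$

Put $\Theta_n:=\chi_nv_n$. Then $\chi_ng_n=\Theta_{n+1}-\Theta_n-(\chi_{n+1}-\chi_n)v_{n+1}$, and (9) gives

$$\chi_{n+1}e_{n+1}^2-\chi_ne_n^2\le2e_{n+1}(\Theta_{n+1}-\Theta_n)+(\chi_{n+1}-\chi_n)\big[(e_{n+1}-v_{n+1})^2-v_{n+1}^2\big].$$

The sequence $\chi_n$ is nondecreasing with values in $[0,1]$. It increases only where $|v_{n+1}|=W_{n+1}>K$. At such points, (10) shows that the square bracket is at most $e_1^2\,\mathbf 1_{\{|e_1|>K\}}$.

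We integrate over $\Omega$ and sum by parts, using $\chi_1=0$. This gives

$$\int_\Omega\chi_Ne_N^2\le2\langle e_N,\Theta_N\rangle+2\sum_{n<N}\langle\delta_n,\Theta_n\rangle+\int_{\{|e_1|>K\}}e_1^2 . \tag{11}$$

*Step 2: There is no concentration.* By Corollary 2.3,

$$|\langle e_n,\Theta_n\rangle|\le c\Gamma_n\|e_n\|_*,\qquad|\langle\delta_n,\Theta_n\rangle|\le c\Gamma_n\|\delta_n\|_*,$$

uniformly in $K$. By Proposition 4.1, the first bound tends to zero and the second is summable. For each fixed $n$, dominated convergence gives $\|\Theta_n\|\to0$ as $K\to\infty$. Hence (11) implies

$$\lim_{K\to\infty}\ \sup_N\int_\Omega\chi_Ne_N^2=0. \tag{12}$$

*Step 3: $e_n\to0$ in measure.* Let $\Sigma:=\{\varphi<x^*<\psi\}$. At each point outside $\Sigma$, the sign of $e_n$ is fixed by the constraint. Weak convergence therefore gives $\int_{\Omega\setminus\Sigma}|e_n|\to0$.

On $\Sigma$ we have $p=0$ and $e_{n+1}=e_n+g_n-\nu_n$. Note that $\nu_n>0$ only where $x_{n+1}=\psi$, and $\nu_n<0$ only where $x_{n+1}=\varphi$. Thus, on all of $\Omega$,

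$$\nu_ne_{n+1}\ge|\nu_n|\min\{1,\psi-x^*,x^*-\varphi\}\ge0.$$

By Lemma 3.3, $\sum_n|\nu_n|<\infty$ a.e. on $\Sigma$. So $v_n-e_n$ converges a.e. on $\Sigma$ to a finite measurable function $f$.

Fix $K>1$. Corollary 2.3 and Proposition 4.1 give $\langle e_n,\tau_K(v_n)\rangle\to0$. Since $\tau_K$ is bounded, it follows that $\int_\Sigma e_n\tau_K(v_n)\to0$. Furthermore, $\tau_K(v_n)-\tau_K(e_n+f)\to0$ in $L^2(\Sigma)$, and $\int_\Sigma e_n\tau_K(f)\to0$ by weak convergence. Therefore

$$\int_\Sigma e_n\big(\tau_K(e_n+f)-\tau_K(f)\big)\to0.$$

The integrand is nonnegative. It is at least $\min\{|e_n|,e_n^2\}$ where $|f|\le K-1$. As $K$ is arbitrary, $e_n\to0$ in measure.

*Step 4: Conclusion.* Where $\chi_n<1$ we have $W_n<2K$, and (10) gives $|e_n|\le4K+|e_1|$. Hence

$$\|e_n\|^2\le\int_\Omega\chi_ne_n^2+\int_\Omega\min\{e_n^2,(4K+|e_1|)^2\}.$$

For fixed $K$, the last integral tends to zero by Step 3 and dominated convergence. Now (12) gives $\|e_n\|\to0$. □

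## 5 Failure of Strong Convergence

For the negative result, the smoothing property is needed only locally.

**Assumption 5.1.** The linear operator $T:H\to Y$ is bounded and injective. There are $s>3/2$ and an open cube $Q$ with $\overline Q\subset\Omega$ such that

$$\|Tz\|\le c\|z\|_{-s},\qquad|\langle u,v\rangle|\le c\|Tu\|\,\|v\|_s$$

for all $u\in H$ and all $z\in H$, $v\in H^s(\mathbb R^d)$ with support in $Q$.

Every operator of order $s>3/2$ satisfies this assumption. We take $A$ from (4) and $C=\{u\le\psi\}$, with data such that

$$q:=T^*y_d\ge0,\qquad\psi\ge0,\qquad q\psi=0. \tag{13}$$

For $u\in C$, we then have $\langle Au,u\rangle=\|Tu\|^2-\langle q,u\rangle$ and $-\langle q,u\rangle\ge0$. It follows that $\mathrm{SOL}=\{0\}$.

As in Hundal's example [11], the iterates will turn slowly from one vector of an orthonormal sequence to the next. Here those vectors are narrow spikes, and the turning has to be produced by the data alone.

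**Proposition 5.2.** *Let Assumption 5.1 hold. There are $y_d\in Y$ and $\psi\in\bigcap_{1\le r<2}L^r(\Omega)$ satisfying (13), unit vectors $w_i\in H$, points $z_i\in C$, positive numbers $t_i$ with $t_{i+1}\ge2t_i$, and a summable sequence $\{\eta_i\}$ with the following properties.*

(a) $\|z_i-w_i\|+\sqrt{t_i}\,\|Tz_i\|+t_i|\langle q,z_i\rangle|\le\eta_i$.

(b) *If $y\in C$, $\|y\|\le2$ and $\langle Ay,y\rangle\le4/t_i$, then $\langle y,w_{i+1}-w_i\rangle\ge-\eta_i$.*

(c) *There is a subsequence $\{b_k\}$ of $\{w_i\}$ with $0\le b_k\le\psi$ and $Tb_k\to0$, whose supports have measure tending to zero.*

*Proof.* We may assume that $Q$ is centred at the origin, and we construct all functions on the real line. If $d>1$, we multiply each of them by one fixed nonnegative $C_c^\infty$-function of the other variables, with small support and $L^2$-norm one. This preserves inner products and pointwise inequalities, and it increases the norms $\|\cdot\|_{\pm s}$ by at most a constant factor.

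Throughout, $k\ge k_0$ with $k_0$ sufficiently large. In particular, all supports lie in a compact subset of $Q$. Constants do not depend on $k$ or $j$.

*Step 1: The spikes and the bound.* Put

$$\rho_k:=2^{-k^4},\qquad\epsilon_k:=\frac{\rho_k}{\rho_{k-1}},\qquad\xi_k:=-\sum_{i\ge k}\rho_i,\qquad D_k:=\rho_k\rho_{k+1}.$$

The sequence $\epsilon_k\le2^{-k^3}$ is decreasing, and $\rho_{k+l}=\rho_k^{1+o(1)}$ for each fixed $l$.

Let $E_k$ be the interval of length $\rho_k^2$ centred at $\xi_k$, and let $F_k:=[\rho_{k-1}/2,2\rho_{k-1}]$. Define

$$b_k:=\rho_k^{-1}\mathbf 1_{E_k},\qquad\psi:=\sum_kb_k+\sum_k\frac{\rho_{k+1}}{\rho_{k-1}}\mathbf 1_{F_k}.$$

The $b_k$ are orthonormal, $\|b_k\|_{-s}\le c\|b_k\|_{L^1}=c\rho_k$, and $\psi\in L^r$ for all $r<2$.

Fix $k$. Let $\vartheta:=\pi/(2k^2)$, $\theta_j:=j\vartheta$ and

$$w(\theta):=\cos\theta\,b_k+\sin\theta\,b_{k+1}.$$

We set $w_{k,j}:=w(\theta_j)$ for $0\le j<k^2$ and order the pairs $(k,j)$ lexicographically. The successor of $w_{k,j}$ is always $w(\theta_{j+1})$, and (c) holds.

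For $-\vartheta\le\theta\le\pi/2-\vartheta$, the integral and the centre of mass of $w(\theta)$ are

$$m(\theta)=\rho_k\cos\theta+\rho_{k+1}\sin\theta,\qquad\mu(\theta)=\xi_k+\frac{D_k\sin\theta}{m(\theta)}.$$

Here $\rho_k/(2k^2)\le m(\theta)\le2\rho_k$. Consequently,

$$|\mu(\theta)-\xi_k|\le2k^2\rho_{k+1},\qquad\mu'(\theta)=\frac{D_k\rho_k}{m(\theta)^2}\ge\frac{\rho_{k+1}}4. \tag{14}$$

*Step 2: Test functions and the target.* The affine function

$$\ell_\theta(\xi):=\frac{m(\theta)}{\rho_kD_k}\big(\xi-\mu(\theta)\big)$$

has slope in $(0,2/D_k]$. It equals $-\sin\theta/\rho_k$ at $\xi_k$ and $\cos\theta/\rho_{k+1}$ at $\xi_{k+1}$. These are the values of $w'(\theta)$ on $E_k$ and $E_{k+1}$. With $E:=E_k\cup E_{k+1}$, we obtain

$$\|\ell_\theta\mathbf 1_E-w'(\theta)\|\le c\rho_k^3/D_k\le\epsilon_k. \tag{15}$$

Choose $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $0\le\zeta\le1$ and $\zeta=1$ near $0$. For $0\le j<k^2$, put

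$$v_j(\xi):=\ell_{\theta_{j-1}}(\xi)\,\zeta\Big(\frac{\xi-\xi_k}{\rho_{k-1}}\Big),\qquad B_k:=\frac{\rho_{k-1}}{D_k},\qquad S_k:=B_k^2\rho_{k-1}^{1-2s}.$$

By scaling, the supremum norm and the total variation of $v_j$ are at most $cB_k$, and $\|v_j\|_s^2\le cS_k$. Define

$$t_{k,j}:=k^{8(j+1)}S_k .$$

Since $S_{k+1}\ge S_k/\epsilon_k$, each of these numbers is at least twice its predecessor.

Let $f_j:=(v_j)_-\mathbf 1_{\mathbb R\setminus E}$ and $\sigma_k:=\rho_{k+3}^2$. We set $f_j$ to zero within distance $\sigma_k$ of $E_k$, and then convolve with a standard nonnegative mollifier of radius $\sigma_k$. Call the result $h_{k,j}$.

This function is nonnegative. It vanishes on $E_k$ and to the right of $\mu(\theta_{j-1})+\sigma_k$. The bounds on the supremum norm and the variation give

$$\|h_{k,j}-f_j\|\le cB_k\sqrt{\sigma_k}\le c\epsilon_k,\qquad\|h_{k,j}\|_s\le c\sigma_k^{-s}B_k\rho_{k-1}^{1/2}. \tag{16}$$

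Now define

$$q:=\sum_{k,j}\frac{k^4}{t_{k,j}}\,h_{k,j}.$$

We have $B_k=\rho_k^{-1+o(1)}$ and $S_k=\rho_k^{-1-2s+o(1)}$. By (16), each term has $H^s$-norm at most $\rho_k^{1/2+o(1)}$, so $q\in H^s$. By Assumption 5.1, the functional $Tu\mapsto\langle u,q\rangle$ is bounded. Hence $q=T^*y_d$ for some $y_d\in Y$.

By (14), $h_{k,j}$ is supported in

$$J_k:=\big(\xi_k-\tfrac23\rho_{k-1},\ \xi_k+\tfrac13\rho_k\big).$$

These intervals are pairwise disjoint, lie in $(-\infty,0)$, and satisfy $E_k\subset J_k$. Thus (13) holds.

*Step 3: Proof of* (a). Let $I_j\subset J_k$ be the interval of length $\rho_{k+2}$ centred at $\mu(\theta_j)$. Put

$$a_j:=\frac{m(\theta_j)}{\rho_{k+2}}\mathbf 1_{I_j},\qquad u_j:=w(\theta_j)-a_j .$$

Then $\|a_j\|\le2\rho_k\rho_{k+2}^{-1/2}\le\epsilon_k$. The moments of $u_j$ of order zero and one vanish. Its support lies in $[-3\rho_k,0]$ and within distance $2\rho_k$ of $\xi_k$. Estimating its three pieces separately gives

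$$\int|\xi-\xi_k|\,|u_j(\xi)|\,d\xi\le cD_k. \tag{17}$$

Fix $\beta\in(0,1]$ with $\beta<s-3/2$. From $|e^{it}-1-it|\le2|t|^{1+\beta}$ and (17), we get

$$|\hat u_j(\omega)|\le cD_k\rho_k^\beta|\omega|^{1+\beta}.$$

Choose $\phi\in C_c^\infty(1,2)$ with integral one and with vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Then $|1-\hat\phi(\omega)|\le c\min\{1,|\omega|^s\}$. Let $\phi_k:=\rho_{k-1}^{-1}\phi(\cdot/\rho_{k-1})$ and

$$z_{k,j}:=u_j-\phi_k*u_j .$$

The function $\phi_k*u_j$ is supported in $F_k$. Since $\int u_j=0$, estimate (17) gives

$$|\phi_k*u_j|\le cD_k/\rho_{k-1}^2\le\rho_{k+1}/\rho_{k-1}.$$

Hence $z_{k,j}\le\psi$ and $\|z_{k,j}-w_{k,j}\|\le c\epsilon_k$. Furthermore,

$$\|z_{k,j}\|_{-s}^2\le cD_k^2\rho_k^{2\beta}\int_{\mathbb R}|\omega|^{2+2\beta}\min\{\rho_{k-1}^{2s},|\omega|^{-2s}\}\,d\omega\le\frac{c\,\epsilon_k^{2\beta}}{S_k}.$$

The integral converges because $s>3/2+\beta$. It follows that

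$$t_{k,j}\|Tz_{k,j}\|^2\le ck^{8k^2}\epsilon_k^{2\beta}\le k^{-8}.$$

It remains to estimate $|\langle q,z_{k,j}\rangle|=\langle q,a_j\rangle$, to which only the functions $h_{k,i}$ with the same $k$ contribute.

If $i\le j$, then $h_{k,i}$ vanishes on $I_j$, because (14) gives $\mu(\theta_j)-\mu(\theta_{j-1})>\rho_{k+2}$.

If $i>j$, note that $(v_i)_-\le2/\rho_k$ on $[\xi_k-\rho_{k+2},\infty)$. Hence $h_{k,i}\le2/\rho_k$ on $I_j$, and $\langle h_{k,i},a_j\rangle\le4$. Therefore

$$t_{k,j}|\langle q,z_{k,j}\rangle|\le4k^4\sum_{i>j}k^{-8(i-j)}\le8k^{-4}.$$

This proves (a) with $\eta_{k,j}:=ck^{-4}$. These numbers are summable, since there are $k^2$ values of $j$.

*Step 4: Proof of* (b). Let $P_j:=(v_j)_+\mathbf 1_{\mathbb R\setminus E}$, so that $v_j=v_j\mathbf 1_E+P_j-f_j$. By (15) and (16),

$$\|w'(\theta_{j-1})-(v_j+h_{k,j}-P_j)\|\le c\epsilon_k. \tag{18}$$

The support of $v_j$ misses $E_i$ for $i<k$ and $F_i$ for $i\le k$. On the sets $E_i$ with $i\ge k+2$ and $F_i$ with $i\ge k+1$, we have $|v_j|\le c/\rho_{k+1}$. The integral of $\psi$ over these sets is at most $c\rho_{k+2}$. Hence $\langle\psi,P_j\rangle\le c\epsilon_k$.

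Let $y$ be as in (b). Then $y\le\psi$, and in particular $y\le0$ where $q>0$. We obtain

$$\langle y,v_j\rangle\ge-c\|Ty\|\sqrt{S_k}\ge-ck^{-4},$$

$$\langle y,h_{k,j}\rangle\ge k^{-4}t_{k,j}\langle y,q\rangle\ge-4k^{-4},$$

$$\langle y,P_j\rangle\le\langle\psi,P_j\rangle\le c\epsilon_k .$$

Thus (18) gives $\langle y,w'(\theta_{j-1})\rangle\ge-ck^{-4}$. Finally,

$$\|w(\theta_{j+1})-w(\theta_j)-\vartheta w'(\theta_{j-1})\|\le c\vartheta^2\le ck^{-4}.$$

This proves (b), after enlarging the constant in $\eta_{k,j}$. □

For the rest of the section we use the data of Proposition 5.2. The next lemma needs only an energy estimate, so it applies to several methods at once.

**Lemma 5.3.** *Consider a finite or infinite sequence $x_{n+1}=x_n-\gamma_nAy_n-\nu_n$ with $y_n\in C$, $0<\gamma_n\le\bar\gamma$ and $\|x_n\|\le1$. Put $s_n:=\sup_{z\in C}\langle\nu_n,z\rangle\ge0$, and suppose that*

$$\sum_n\gamma_n\big(\langle Ay_n,y_n\rangle+\|x_n-y_n\|^2\big)\le1,\qquad\sum_ns_n\le\tfrac12\|x_1\|^2. \tag{19}$$

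*If $t_l\ge4\max\{1,\bar\gamma\}$, then*

$$\inf_n\|x_n\|\ge\langle x_1,w_l\rangle-\tfrac12\|x_1\|^2-\sum_{i\ge l}\big(3\eta_i+4t_i^{-1/2}\big).$$

*Proof.* Let $\Lambda_n:=\sum_{k<n}\gamma_k$. Suppose that $m\le n$ and $\Lambda_n\le t_i$. By (19) and the Cauchy–Schwarz inequality,

$$\langle x_n-x_m,z_i\rangle\ge-\sqrt{t_i}\,\|Tz_i\|-t_i|\langle q,z_i\rangle|-\sum_{m\le k<n}s_k .$$

Proposition 5.2 (a) then gives

$$\langle x_n-x_m,w_i\rangle\ge-2\eta_i-\sum_{m\le k<n}s_k. \tag{20}$$

Now let $i\ge l$ and $\sup_n\Lambda_n>t_i$. The stepsizes $\gamma_n$ with $t_i/2<\Lambda_n\le t_i$ add up to at least $t_i/4$. By (19), one of these indices, say $n_i$, satisfies

$$\langle Ay_{n_i},y_{n_i}\rangle+\|x_{n_i}-y_{n_i}\|^2\le4/t_i .$$

Then $\|y_{n_i}\|\le2$, and Proposition 5.2 (b) yields

$$\langle x_{n_i},w_{i+1}-w_i\rangle\ge-\eta_i-4t_i^{-1/2}. \tag{21}$$

The indices $n_i$ are increasing. Put $n_{l-1}:=1$, and put $n_i:=\infty$ for the first $i\ge l$, if any, with $\sup_n\Lambda_n\le t_i$. Every index $n$ lies in some interval $[n_{i-1},n_i]$. Applying (20) and (21) alternately shows that $\langle x_n,w_i\rangle$ is at least the asserted lower bound. □

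**Theorem 5.4.** *Let Assumption 5.1 hold. There are $y_d\in Y$ and a nonnegative $\psi\in\bigcap_{1\le r<2}L^r(\Omega)$ such that the problem*

$$\min\ \tfrac12\|Tu-y_d\|^2\quad\text{s.t.}\quad u\in C=\{u\in H:u\le\psi\}$$

*has the unique solution $0$ and the following property. For each rule and each admissible stepsize in Algorithm 3.2, the starting points whose iterates converge strongly form a nowhere dense subset of $C$.*

*Proof.* Let $G:C\to C$ be the iteration map, which is continuous. Fix $\varepsilon\in(0,1/4]$ so small that, by Lemma 3.3, condition (19) holds whenever $\|x_1\|\le2\varepsilon$. By Lemma 5.3, there is $k_\varepsilon$ such that every starting point in the relatively open set

$$O_\varepsilon:=\{x\in C:\ \|x-\varepsilon b_k\|<\varepsilon/4\ \text{ for some }k\ge k_\varepsilon\}$$

satisfies $\inf_n\|x_n\|\ge\varepsilon/4$. Let $O$ be the union of the sets $G^{-n}(O_\varepsilon)$ over all $n$ and all such $\varepsilon$. It is open in $C$, and no orbit starting in $O$ converges strongly.

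Write $u^k\approx u$ if $u^k-u-\varepsilon b_k\to0$ as $k\to\infty$. In that case $Au^k\to Au$, because $Tb_k\to0$. We also have $P_Cu^k\approx P_Cu$. To see this, note that $P_C(u+\varepsilon b_k)-P_Cu-\varepsilon b_k$ vanishes off the support of $b_k$ and is bounded by $2|u|$ on it.

For (EG) and (GP), it follows directly that $u^k\approx u$ implies $Gu^k\approx Gu$. For (PP), the map $G$ is a nonexpansive resolvent on all of $H$. The points $\tilde u^k:=P_C(u-\gamma AGu+\varepsilon b_k)$ satisfy

$$\tilde u^k\approx Gu,\qquad\tilde u^k=G\big(u+\varepsilon b_k+\gamma(A\tilde u^k-AGu)\big),$$

so the same implication holds.

Suppose now that the orbit of $x\in C$ converges strongly, necessarily to $0$. Choose $n$ with $\|G^nx\|<\varepsilon/8$, and put $x^k:=P_C(x+\varepsilon b_k)$. Then $G^nx^k\approx G^nx$, so $x^k\in O$ for large $k$, while $\|x^k-x\|\le\varepsilon$. Since $\varepsilon$ can be arbitrarily small, $x\in\overline O\setminus O$. This set is nowhere dense in $C$. □

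Theorems 4.2 and 5.4 together give the threshold.

**Corollary 5.5.** *Let $T$ have order $s>0$ with $s\ne3/2$, and let $A$ be given by (4). Each method in Algorithm 3.2 converges strongly for all bounds and targets with $\mathrm{SOL}\ne\emptyset$ and all starting points if and only if $s<3/2$.*

**Remark 5.6.** The same example defeats Algorithm 3.3 of [12] if its anchor is removed, that is, if $\alpha_n=0$. Take an initial trial stepsize of at most one. The line search then produces $y_n\in C$ with $\langle Ay_n,x_n-y_n\rangle\ge\frac\sigma2\|x_n-y_n\|^2>0$, and the update is

$$\lambda_n=\frac{\langle Ay_n,x_n-y_n\rangle}{\|Ay_n\|^2},\qquad u_n=P_C(x_n-\lambda_nAy_n),\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nu_n,$$

with $\beta_n\in(0,1)$. The Cauchy–Schwarz inequality gives $\lambda_n\le2/\sigma$. With $\tilde\nu_n:=x_n-\lambda_nAy_n-u_n$, we have

$$\|u_n\|^2+2\sup_{z\in C}\langle\tilde\nu_n,z\rangle\le\|x_n-\lambda_nAy_n\|^2\le\|x_n\|^2-2\lambda_n\langle Ay_n,y_n\rangle-\tfrac\sigma2\lambda_n\|x_n-y_n\|^2 .$$

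By convexity of $\|\cdot\|^2$, the hypotheses of Lemma 5.3 hold for small $\|x_1\|$, with $\gamma_n=\beta_n\lambda_n$ and $\nu_n=\beta_n\tilde\nu_n$. For $x_1=\varepsilon b_k$ with $\varepsilon$ small and $k$ large, the iterates therefore stay at a positive distance from the solution. With the anchor, they converge strongly to it by [12, Theorem 4.3]. ◊

## 6 Examples

**Example 6.1 (Tomography).** Let $\Omega$ be the unit ball and $T$ the Radon transform. By [15, Theorem II.5.1], $\|Tu\|$ is equivalent to $\|u\|_{-(d-1)/2}$. Theorem 4.2 therefore applies for $d=2,3$. In particular, the projected Landweber method

$$x_{n+1}=\big(x_n-\gamma T^*(Tx_n-y_d)\big)_+,\qquad0<\gamma<2/\|T\|^2,$$

converges in $L^2(\Omega)$ whenever the nonnegative least-squares problem has a solution.

The iteration map is nonexpansive, so a data error of size $\delta$ changes $x_n$ by at most $n\gamma\|T\|\delta$. Stopping at an index $n(\delta)\to\infty$ with $\delta\,n(\delta)\to0$ thus gives a regularization method that converges in norm.

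**Example 6.2 (Poisson control).** The operator $T=S$ satisfies Assumption 5.1 with $s=2$ on every bounded open set. For $v\in H^2$ supported in $Q$, we have $\langle u,v\rangle=\langle Su,-\Delta v\rangle$. For $z$ supported in $Q$, take a cutoff $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $Q$. Interior elliptic regularity gives

$$\langle Sz,w\rangle=\langle z,\zeta Sw\rangle\le c\|z\|_{-2}\|w\|\quad\forall w\in H.$$

So Theorem 5.4 applies to (3) with $\alpha=0$. The target is $y_d=-\Delta q\in L^2(\Omega)$.

Suppose instead that the state is tracked in the energy norm, with cost $\frac12\|\nabla(Su-y_d)\|^2$ and $y_d\in H_0^1(\Omega)$, on a Lipschitz domain. Then $T=\nabla S$ has order $1$, with $Z=\mathbb R^d\setminus\Omega$. By Theorem 4.2, all three methods converge strongly whenever a solution exists.

For problem (3) itself, the maximum principle gives one more positive result.

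**Proposition 6.3.** *Consider (3) with $\alpha=0$, $\psi\in L^2(\Omega)$ and $y_d=Sx^*$ for some $x^*\le\psi$ in $H$. Then every sequence generated by Algorithm 3.2 converges strongly to $x^*$.*

*Proof.* Put $z_n:=\psi-x_n\ge0$ and $z^*:=\psi-x^*$. Then $z_n\rightharpoonup z^*$ and

$$z_{n+1}=\big(z_n+\gamma S^2(y_n-x^*)\big)_+ .$$

By Lemma 3.3, the numbers $a_n:=\|S(y_n-x^*)\|$ are square summable.

For $t>0$, the operator $R_t:=S(S+tI)^{-1}=(I-t\Delta)^{-1}$ preserves order. Therefore $u_+-R_t(u_+)\le(u-R_tu)_+$ for all $u\in H$. Since $\|(I-R_t)S\|\le t$, induction gives

$$\|(z_n-R_tz_n)_+\|\le\|z_1-R_tz_1\|+\gamma t\sum_{k<n}a_k .$$

Take $t=n^{-1/2}$. The right-hand side tends to zero, because $R_t\to I$ strongly and $\sum_{k<n}a_k=o(\sqrt n)$. In addition,

$$\|R_t(z_n-z^*)\|\le\|x_n-y_n\|+\sqrt n\,a_n,$$

which tends to zero along a subsequence. Along this subsequence, $\|(z_n-z^*)_+\|\to0$, and so

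$$\|z_n-z^*\|^2\le\|z_n\|\,\|(z_n-z^*)_+\|-\langle z^*,z_n-z^*\rangle\to0 .$$

Since $\|x_n-x^*\|$ is nonincreasing, the whole sequence converges. □

## 7 Final Remarks

For problems with arbitrary pointwise bounds, the classical methods need no anchor when the order of smoothing is below $3/2$. Above $3/2$ they can fail to converge strongly, even for control of the Poisson equation.

Two cases are not decided here. One is the endpoint $s=3/2$. The other is problem (3) with $\alpha=0$, a bound $\psi\in L^2(\Omega)$ and an unattainable target, which lies between Theorem 5.4 and Proposition 6.3.
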